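\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Diag}{\operatorname{Diag}}

\title{Identifying Hidden Signals from Markov Chain Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous-time Markov chain is observed while its rates are driven by a hidden signal. We ask which signals give the observations the same law. For arbitrary signals, the products of the rates around cycles are shown to be identifiable. No other function of the rate matrix is, even for finite signals. Equivalent models are then classified, for diffusion-type signals of any dimension and for finite Markov chain signals: two models are equivalent if and only if they turn into the same model when each is conditioned on explicit noisy readings of the observed chain. When the chain starts independently of a stationary signal, explicit conditions on the true model identify its rates against competitors of every dimension and regularity. Two conditionally independent chains identify the rates of every diffusion-type model within that class. These results determine when Bayes factor model selection is consistent. Continuous-time hidden Markov models are covered as a corollary.
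\end{abstract}

\section{Introduction}

Hidden Markov models explain dependence in data by an unobserved state. The question of when two such explanations produce the same data goes back to Blackwell and Koopmans \cite{BK}. We study it for the continuous Markov observation model (CMOM) of Kouritzin \cite{Ko}. In this model a hidden signal $X$ evolves on a general state space. Given $X$, the observation $Y$ is a Markov chain on a countable set $O$ with generator
\[
\mathbb L(X_t)f(i)=\sum_{j\ne i}\gamma_{i\to j}(X_t)[f(j)-f(i)].
\]
The continuous-time hidden Markov model (CTHMM) is the case $\gamma_{i\to j}(x)=\gamma(x)q_j(x)$. For finite signals, a CMOM is also called a Markov modulated Markov process \cite{EM}.

Kouritzin derives filtering equations and particle filters that compute the Bayes factor of two CMOMs. He proposes this factor for choosing between signals that may have different dimensions, and for deciding whether a hidden state is needed at all. A likelihood can only separate models that give $Y$ different laws. We call two models \emph{equivalent} if they give $Y$ the same law, and our goal is to find out when this happens.

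Several special cases are understood. For finite signals, $Y$ is a function of a finite chain, so the equivalence of two given models can be decided by linear algebra (Ito, Amari and Kobayashi \cite{IAK}, Ryd\'en \cite{Ry}, Larget \cite{La}). If the jump intensities do not depend on the current observation, then one has a Cox process, whose law determines that of its directing measure \cite[Chapter 12]{Ka}. If the signal is constant in time and the chain is recurrent, then one has a mixture of Markov chains, whose mixing law is unique (Diaconis and Freedman \cite{DF}). In discrete time there are identification results under rank or injectivity conditions \cite{HS,HJ} and under additive noise \cite{GLL}. We know of no result that lets a general signal move while the rates also depend on $Y$. The difficulty is that only one row of the rate matrix acts at any time, and the signal influences which row that is.

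The answer for Cox processes does not carry over. Let $X$ flip between $\pm1$ at rate $\lambda$. Let $Y$ flip between $\pm1$ at rate $r$ when $Y=X$ and at rate $1/r$ otherwise. We will see that the stationary law of $Y$ depends only on the unordered pair
\begin{equation}\label{twin}
\{2\lambda,\ r+1/r\}.
\end{equation}
Thus $(\lambda,r)=(5/4,3)$ and $(5/3,2)$ are equivalent. For $\lambda=1$ and every $r$, the observations form an ordinary Markov chain with unit rates, however strongly the signal drives them.

We prove three main results.

\emph{What is always identifiable.} Let $C_t$ list the products of the rates at time $t$ around the closed walks of $O$. For any signal, Markov or not, the law of $Y$ determines the joint law of $(C,Y)$ (Theorem \ref{T1}). A function of the rate matrix has an identifiable law if and only if it is a function of these products (Proposition \ref{P1}).

\emph{Why the rest is not.} One can always enlarge a signal by adding noisy readings of the whole path of $Y$ to it. Given the enlarged signal, $Y$ is still a Markov chain, with new rates. We show that this operation accounts for all equivalences among diffusion-type models, and for all equivalences among finite models. Each model has an explicit enlargement, its \emph{record}, whose law together with $Y_0$ is a complete invariant (Theorem \ref{T2}). For diffusion-type signals, knowing the quadratic variation of the rates removes the ambiguity (Corollary \ref{Cvol}).

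\emph{How to recover everything.} Suppose that signals are stationary and that $Y_0$ is drawn independently of the signal, as in the construction of \cite{Ko}. If the true rates are determined by $C$, or are smoother than Brownian motion in mean square, then their law is identified among competitors of any dimension and regularity (Theorem \ref{T3}). In particular, a hidden state that affects the rates can always be detected from repeated independent starts, although it may be invisible in one infinitely long trajectory.

Some ingredients have earlier sources. The cycle products, and the derivative of the process $Z$ in (\ref{Z}), are the reciprocal characteristics of Conforti and L\'eonard \cite{CL}. They showed that for deterministic differentiable rates these quantities characterize the bridges of a chain and appear in short-time expansions. Here the characteristics are random and rough, and their law must be recovered from a mixture. Our examples with Markov observations are intertwinings in the sense of Rogers and Pitman \cite{RP}. The Markov property of a chain conditioned on noisy readings is due to Stratonovich \cite{St}, and uniformization was applied to equivalence problems by Ryd\'en \cite{Ry}.

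\subsection{Layout}
Section 2 proves the cycle formula and its converse. Section 3 classifies equivalent models. Section 4 treats independent starts, pairs of chains and Bayes factors. Section 5 has our conclusions.

\subsection{Notation}
A \emph{model} consists of a $\sigma$-field $\cX$, an $\cX$-measurable rate process $\Gamma_t=(\gamma_{i\to j}(t))$, and a process $Y$ that, given $\cX$, is a Markov chain with rates $\Gamma$. We put $p(i)=P(Y_0=i\mid\cX)$ and $\gamma_{i\to}=\sum_{j\neq i}\gamma_{i\to j}$. In a CMOM, $\cX$ is generated by the whole path of $X$ and $\gamma_{i\to j}(t)=\gamma_{i\to j}(X_t)$. Objects of a second model are primed.

The symbol $\eqd$ denotes equality in law. $\Diag(f)$ is the diagonal matrix of a vector $f$, and $\diag v$ is the diagonal of a matrix $v$.

\section{Cycle Formula}

Let $O$ be finite or countable with at least two points. Let $\cE$ be a set of ordered pairs of distinct states that makes $O$ a strongly connected graph. Models under comparison share $O$ and $\cE$. We use the following conditions, where $\Lambda$ is some constant.
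\begin{itemize}
\item[(C1)] The rates $\gamma_e$ are cadlag and strictly positive for $e\in\cE$, they vanish for $e\notin\cE$, and $\gamma_{i\to}(t)\le\Lambda$ for all $i,t$.
\item[(C2)] $O$ is finite and $\gamma_e(t)\ge1/\Lambda$ for all $e\in\cE$ and all $t$.
\end{itemize}

For a walk $w$ in the graph, let $\gamma_w(t)$ be the product of $\gamma_e(t)$ over its edges, counted with multiplicity. A \emph{loop} is a closed walk. The \emph{cycle process} is
\[
C_t=(\gamma_\ell(t):\ \ell\text{ a loop}).
\]
Fix a root $o\in O$. For each $i$, fix a walk $\alpha_i$ from $o$ to $i$ and a walk $\beta_i$ from $i$ to $o$, both empty when $i=o$. Then
\begin{equation}\label{gauge}
\gamma_{i\to j}=\kappa_{i\to j}\frac{g_j}{g_i},\qquad\text{where}\quad g_i=\gamma_{\alpha_i},\quad
\kappa_{i\to j}=\frac{\gamma_{\alpha_i(i,j)\beta_j}}{\gamma_{\alpha_j\beta_j}}.
\end{equation}
Here $\kappa(t)$ is a function of $C_t$ and has the same loop products as $\Gamma_t$.

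A \emph{path} $y$ on $[0,T]$ is a walk $i_0,\dots,i_n$ together with jump times $0\le t_1\le\dots\le t_n\le T$. We allow ties, so a path may run through a walk instantaneously. Let $y_s$ be the state after all jumps at times $\le s$. Let $dy$ be counting measure on walks times Lebesgue measure on jump times. Given $\cX$, the density of $Y|_{[0,T]}$ is
\begin{equation}\label{A}
A_T(y)=p(i_0)\prod_{k=1}^n\gamma_{i_{k-1}\to i_k}(t_k)\,\exp\Big(-\int_0^T\gamma_{y_s\to}(s)\,ds\Big).
\end{equation}
This is the rate change weight of \cite{Ko} multiplied by the density of the reference chain. We use (\ref{A}) also for paths with ties.

\begin{theorem}\label{T1}
Suppose two models satisfy (C1) and are equivalent. Then
\begin{equation}\label{cyc}
E[A_T(y)f(C)]=E[A'_T(y)f(C')]
\end{equation}
for all $T\ge0$, all paths $y$ on $[0,T]$ and all measurable $f\ge0$. In particular, $(C,Y)\eqd(C',Y')$.
\end{theorem}

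\begin{proof}
(\emph{Allow ties}) For $f=1$ and each horizon, (\ref{cyc}) holds for almost every path. Fix any $y$ on $[0,T]$ and any $T_1>T$. For small $\eta$, the vectors of jump times with $s_k\in(t_k+k\eta,t_k+(k+1)\eta)$ are increasing, lie below $T_1$, and form a set of positive measure. Choose one for which the identity holds with horizon $T_1$. Let $\eta\downarrow0$ and then $T_1\downarrow T$. Right continuity and bounded convergence give (\ref{cyc}) for $y$ and $f=1$.

(\emph{Insert loops}) Fix $y$. Inserting at time $t\le T$ an instantaneous loop $\ell$ based at $y_t$ multiplies $A_T(y)$ by $\gamma_\ell(t)$. Any finite number of loops may be inserted. Hence the bounded variables
\[
\gamma_\ell(t),\qquad t\le T,\quad \ell\text{ based at }y_t,
\]
have the same mixed moments under the finite measure $A_T(y)\,dP$ as their primed versions have under $A_T'(y)\,dP'$. Their joint distributions therefore agree.

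For an arbitrary loop $\ell$, take walks $w$ from $y_t$ to its base and $w'$ back. Then $\gamma_\ell(t)=\gamma_{w\ell w'}(t)/\gamma_{ww'}(t)$. This proves (\ref{cyc}) when $f$ depends only on $C|_{[0,T]}$.

(\emph{Extend the horizon}) If $f$ depends on $C|_{[0,T_1]}$ with $T_1>T$, integrate the identity with horizon $T_1$ over all continuations of $y$ to $(T,T_1]$. A monotone class argument gives the general case.
\end{proof}

\begin{corollary}\label{Ccyc}
Suppose two models satisfy (C1) and are equivalent.
\begin{itemize}
\item[(a)] If both are CTHMMs with $|O|\ge3$, or both have symmetric rates, then $(\Gamma,Y)\eqd(\Gamma',Y')$.
\item[(b)] Suppose $X$ is an irreducible chain on $m$ states, any two of which differ in some loop product, and $X'$ has at most $m$ states. Then $(X,Y)\eqd(X',Y')$ after relabeling the states of $X'$.
\end{itemize}
\end{corollary}

\begin{proof}
In a CTHMM, $\gamma_{i\to j}=w_j$ for all $i\ne j$, and $w_i^2=(w_iw_j)(w_iw_k)/(w_jw_k)$ for distinct $i,j,k$. For symmetric rates, $\gamma_{i\to j}^2$ is a loop product. In both cases $\Gamma$ is a fixed function of $C$. In (b), $C_1$ takes $m$ values with positive probability, and hence so does $C'_1$. Label the states of both signals by these values.
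\end{proof}

For finite signals we will use a matrix form of the likelihood. Let $X$ have generator $L$, and let the Markov chain $(X,Y)$ have initial law $\nu$. Put
\[
\nu_i=\nu(\cdot,i),\qquad L_i=L-\Diag(\gamma_{i\to}(\cdot)),\qquad G_w=\Diag(\gamma_w(\cdot)).
\]
By the Feynman--Kac formula,
\begin{equation}\label{mat}
E[A_T(y)]=\nu_{i_0}e^{t_1L_{i_0}}G_{i_0i_1}e^{(t_2-t_1)L_{i_1}}\cdots G_{i_{n-1}i_n}e^{(T-t_n)L_{i_n}}\one .
\end{equation}
We can now prove a converse to Theorem \ref{T1}.

\begin{proposition}\label{P1}
Let $O$ be finite and let $F$ be a real Borel function on $(0,\infty)^{\cE}$. The following are equivalent.
\begin{itemize}
\item[(a)] $F(\Gamma_0)\eqd F(\Gamma_0')$ for any two equivalent stationary CMOMs with finite irreducible signals.
\item[(b)] $F$ depends only on the loop products.
\end{itemize}
\end{proposition}

\begin{proof}
Under (b), $F(\Gamma_0)=F(\kappa(0))$, so Theorem \ref{T1} gives (a).

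Assume (a). Fix constant rates $\overline\gamma$ with generator $\overline{\mathbb L}$ and invariant law $\overline\pi$. For $h:O\to(0,\infty)$, put $\overline\gamma^h_{i\to j}=\overline\gamma_{i\to j}h(j)/h(i)$. By (\ref{gauge}), these are exactly the rates with the same loop products as $\overline\gamma$. It suffices to prove $F(\overline\gamma^h)=F(\overline\gamma)$ for $h$ near $\one$. Indeed, since $\overline\gamma$ is arbitrary, $h\mapsto F(\overline\gamma^h)$ is then locally constant on a connected set. By scaling we may take $h=\one+x_0$ with $x_0$ in $\mathbb V=\{x\in\mathbb R^O:\overline\pi x=0\}$.

(\emph{Build a signal}) Take $b>\max_i\overline\gamma_{i\to}$ and let $N=I+\overline{\mathbb L}/b$. This stochastic matrix is irreducible and aperiodic, so for some $n$ we have $\|N^nx\|_\infty\le\frac12\|x\|_\infty$ on $\mathbb V$. The norm $\|x\|_*=\sum_{k=0}^{n-1}\|N^kx\|_\infty$ satisfies $\|Nx\|_*<\|x\|_*$ for nonzero $x\in\mathbb V$. Its ball of radius $1/2$ in $\mathbb V$ is thus a polytope that $N$ maps into its interior.

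Let $x_0$ be any point of this ball, and let $\mathsf E$ consist of $x_0$ and the vertices. For $x\in\mathsf E$, write $Nx=\sum_{x'\in\mathsf E}q(x,x')x'$ as a convex combination with strictly positive weights. Let $m$ be the invariant law of $\widehat L=b(q-I)$, and let $L$ be the time reversal of $\widehat L$. We have
\begin{equation}\label{dual}
\sum_{x'}\widehat L(x,x')x'=\overline{\mathbb L}x .
\end{equation}
It follows that $\sum_xm(x)x$ is an element of $\mathbb V$ annihilated by $\overline{\mathbb L}$, so it is zero.

(\emph{Compute the observation law}) Let $X$ have generator $L$, and let the rates in hidden state $x$ be $\overline\gamma^{\one+x}$. Put $\mu_i(x)=m(x)(1+x(i))$ and $\nu_i=\overline\pi_i\mu_i$. By (\ref{dual}),
\[
(\mu_iL)(x)=m(x)(\overline{\mathbb L}x)(i)=\mu_i(x)\big(\gamma_{i\to}(x)-\overline\gamma_{i\to}\big).
\]
Therefore
\begin{equation}\label{inter}
\mu_iL_i=-\overline\gamma_{i\to}\mu_i,\qquad \mu_iG_{ij}=\overline\gamma_{i\to j}\mu_j,\qquad\mu_i\one=1.
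\end{equation}
These identities show that $\nu$ is invariant for $(X,Y)$. By (\ref{mat}), they also show that $Y$ is the stationary chain with rates $\overline\gamma$. So the model is equivalent to one with a single hidden state. Since $m(x_0)>0$, (a) gives $F(\overline\gamma^{\one+x_0})=F(\overline\gamma)$.
\end{proof}

\begin{example}\label{Etwin}
We verify (\ref{twin}). Put $s=r+1/r$. The product $XY$ is a two-state chain, independent of the uniform variable $Y_0$. Its generator is $H_0+H_1$, where $H_1$ holds the transitions at which $Y$ jumps:
\[
H_0=\begin{pmatrix}-\lambda-r&\lambda\\ \lambda&-\lambda-1/r\end{pmatrix},\qquad H_1=\begin{pmatrix}0&r\\1/r&0\end{pmatrix}.
\]
Let $\pi$ be its invariant law. The law of $Y$ is determined by the numbers $\pi W\one$, where $W$ is a product of the matrices
\[
H_0+H_1=-(2\lambda+s)(I-\one\pi)\qquad\text{and}\qquad J=H_0-H_1 .
\]
By the Cayley--Hamilton theorem, these numbers depend only on
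\[
\operatorname{tr}J=-(2\lambda+s),\qquad\det J=2\lambda s,\qquad\pi J\one=-\frac{2\lambda s+4}{2\lambda+s}.
\]
All three are symmetric in $2\lambda$ and $s$. So the separation condition in Corollary \ref{Ccyc}(b) cannot be weakened to distinctness of the rate matrices.
\end{example}

\begin{example}\label{Ediff}
Diffusions can be invisible too. Let $X$ be the stationary reversible diffusion $dX=-2X\,dt+\sqrt{1-X^2}\,dW$ on $(-1,1)$, with invariant law $m$. Take $O=\{\pm1\}$, $0<\epsilon<1$, and
\[
h_i(x)=1+\epsilon ix,\qquad\gamma_{i\to-i}=h_{-i}/h_i .
\]
Then $(L-\gamma_{i\to})h_i=-h_i$. By self-adjointness, the measures $\mu_i=h_im$ satisfy (\ref{inter}) with unit rates. Under $\nu_i=\mu_i/2$, the observations are a Markov chain with unit rates.
\end{example}

\section{Equivalent Models}

From now on (C1, C2) hold. Let $d=|O|-1$, let $e_i$, $i\ne o$, be the unit vectors of $\mathbb R^d$, and put $e_o=0$. Define the $\mathbb R^d$-valued process $Z$ by
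\begin{equation}\label{Z}
Z_i(t)=\log\frac{g_i(0)}{g_i(t)}-\int_0^t\big(\gamma_{i\to}(s)-\gamma_{o\to}(s)\big)ds,\qquad i\ne o,
\end{equation}
and put $Z_o=0$. Write $\kappa(y)=\prod_k\kappa_{i_{k-1}\to i_k}(t_k)$. Substituting (\ref{gauge}) into (\ref{A}) gives
\begin{equation}\label{AZ}
A_T(y)=D_T(i_0,i_n)\,\kappa(y)\exp\Big(\int_0^Te_{y_s}\cdot dZ_s\Big),
\end{equation}
where
\[
D_T(a,b)=p(a)\frac{g_b(T)}{g_a(0)}\exp\Big(-\int_0^T\gamma_{o\to}(s)ds\Big).
\]
The integral in (\ref{AZ}) is a finite sum of increments. Both $D_T$ and $Z|_{[0,T]}$ are bounded by constants.

We consider two classes of signals and define a record for each.
\begin{itemize}
\item[(D)] $Z$ is continuous. There are a constant $K$ and an $\cX$-measurable process $v$ of symmetric matrices, with $0\le v\le KI$, such that
\[
\sum_{1\le k\le2^nt}z_kz_k^{\top}\longrightarrow\int_0^tv_s\,ds,\qquad z_k=Z(k2^{-n})-Z((k-1)2^{-n}),
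\]
in probability as $n\to\infty$, for every dyadic $t$.
\item[(J)] The model is a CMOM whose signal is a time-homogeneous Markov chain on a finite set, and $(X,Y)$ is Markov with some initial law $\nu$.
\end{itemize}
Condition (D) holds for diffusion signals in any dimension with bounded diffusion coefficient, when the log-rates are $C^2$ with bounded gradients. It holds with $v=0$ when the rates are locally H\"older of order above $1/2$. It requires neither the Markov property nor stationarity.

\medskip\noindent{\bf The record under (D).} Let $B$ be a standard $d$-dimensional Brownian motion independent of $(\cX,Y)$. The record is $R=(C,S)$, where
\begin{equation}\label{S}
S_t=Z_t+\frac12\int_0^t\diag v_s\,ds+\int_0^t(KI-v_s)e_{Y_s}\,ds+\int_0^t(KI-v_s)^{1/2}dB_s .
\end{equation}
Given $\cX$, this is a reading of $Y$ in white noise. Its strength is chosen to bring the quadratic variation up to $KtI$. For a path $y$ on $[s,t]$, put
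\begin{equation}\label{PsiD}
\Psi^R_{s,t}(y)=\kappa(y)\exp\Big(\int_s^te_{y_u}\cdot dS_u-\frac K2\int_s^t|e_{y_u}|^2du\Big).
\end{equation}

\medskip\noindent{\bf The record under (J).} Take $K$ larger than all exit rates of $(X,Y)$, and put
\[
U_i=KI+G_{\alpha_i}L_iG_{\alpha_i}^{-1},\qquad V_j=\frac1{1-\epsilon}\Big(U_j-\frac\epsilon{|O|}\sum_{i}U_i\Big).
\]
The $U_i$ are nonnegative and have the same zero entries. We fix $\epsilon\in(0,1)$ small enough that the $V_j$ are nonnegative too. With $r(i,j)=(1-\epsilon)1_{i=j}+\epsilon/|O|$, we have $\sum_jr(i,j)V_j=U_i$.

Uniformize $(X,Y)$ at rate $K$. Consider a Poisson time at which $Y$ stays at $i$ and $X$ moves from $x$ to $x'$, possibly with $x'=x$. At each such time, independently draw a \emph{reading} $j\in O$ with probability
\[
r(i,j)V_j(x,x')/U_i(x,x').
\]
The record $R$ consists of $C$, the reading times $s_l$ and the readings $j_l$. Put
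\begin{equation}\label{PsiJ}
\Psi^R_{s,t}(y)=\kappa(y)\prod_{s<s_l\le t}r(y_{s_l},j_l).
\end{equation}

When two models are compared, we use the same $K$ and $\epsilon$ for both. Our second main result is the following classification.

\begin{theorem}\label{T2}
Suppose two models satisfy (C1, C2), and either both satisfy (D) or both satisfy (J). Then the following are equivalent:
\[
\text{(a) } Y\eqd Y';\qquad\text{(b) }(Y_0,R)\eqd(Y_0',R');\qquad\text{(c) }(Y,R)\eqd(Y',R').
\]
Moreover, given $\cX$ and $R$, the process $Y$ is a Markov chain with rates
\begin{equation}\label{new}
\widetilde\gamma_{i\to j}(t)=\kappa_{i\to j}(t)\,u_j(t)/u_i(t),
\end{equation}
where $u$ is a strictly positive functional of $R$ that does not depend on the model.
\end{theorem}

\begin{remark}
Once the record is known, the original signal drops out of the rates. The model with rates (\ref{new}), which need not be uniformly bounded, is thus a common enlargement of any two equivalent models. Example \ref{Etwin} shows that one cannot ask instead for a unique smallest model.
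\end{remark}

\begin{proof}[Proof that (a) implies (c) under (D)]
(\emph{Switch rapidly}) Fix an integer $T\ge1$, states $a,b$ and a bounded measurable $f\ge0$. Let $d\mathbb M=f(C)D_T(a,b)\,dP$, and define $\mathbb M'$ likewise. Fix $n$ and states $j_k$, $1\le k\le2^nT$. Let $y$ start at $a$, spend the $k$th dyadic interval at $j_k$, and end at $b$, moving between these states along instantaneous walks. Apply (\ref{cyc}) to $y$ and $f(C)/\kappa(y)$. By (\ref{AZ}),
\begin{equation}\label{multi}
\int\prod_ke^{z_{k,j_k}}\,d\mathbb M=\int\prod_ke^{z'_{k,j_k}}\,d\mathbb M' ,
\end{equation}
where $z_{k,o}=0$.

(\emph{Take a signed combination}) Put $\xi_k=(e^{z_{k,i}}-1)_{i\ne o}$. These vectors are bounded uniformly in $n$ and $k$. Choose $\eta>0$ such that $|\theta\cdot\xi_k|\le1/4$ in both models for all $\theta\in(0,\eta)^d$. Let $\theta:[0,T]\to(0,\eta)^d$ be constant on the dyadic intervals of some level $n_0$. For $n\ge n_0$, let $\theta_k$ be its value on the $k$th interval of level $n$, and put
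\[
\Pi_n=\prod_k(1-\theta_k\cdot\xi_k).
\]
Each factor is a linear combination of the $e^{z_{k,j}}$, $j\in O$. So (\ref{multi}) gives $\int\Pi_n\,d\mathbb M=\int\Pi_n'\,d\mathbb M'$. Since $1-x\le e^{-x}$ and $e^z-1\ge z$,
\begin{equation}\label{dom}
0<\Pi_n\le\exp\Big(-\int_0^T\theta\cdot dZ\Big).
\end{equation}
The right side is bounded and does not depend on $n$. Taylor's formula gives
\[
\log\Pi_n=-\int_0^T\theta\cdot dZ-\frac12\sum_{k}\Big(\sum_i\theta_{k,i}z_{k,i}^2+(\theta_k\cdot z_k)^2\Big)+O\Big(\max_k|z_k|\sum_k|z_k|^2\Big).
\]
The error tends to zero in probability by (D). By bounded convergence,
\begin{equation}\label{lap}
\int\exp\Big(-\int_0^T\theta\cdot dZ-\frac12\int_0^T\big(\theta\cdot\diag v+\theta^\top v\theta\big)ds\Big)d\mathbb M
\end{equation}
has the same value in both models.

(\emph{Add the noise}) Let $S^o$ be the process (\ref{S}) with the term containing $Y$ omitted. Averaging over $B$ shows that (\ref{lap}) equals
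\[
\exp\Big(-\frac K2\int_0^T|\theta|^2ds\Big)\int\exp\Big(-\int_0^T\theta\cdot dS^o\Big)d\mathbb M .
\]
So the Laplace transforms of the level $n_0$ increments of $S^o$, under $\mathbb M$ and under $\mathbb M'$, agree on an open set. They are finite everywhere, and hence the distributions agree. Now $n_0$ and $f$ are arbitrary and $S^o$ is continuous. We conclude that, for all $a,b$,
\begin{equation}\label{same}
\text{the distribution of }(C,S^o|_{[0,T]})\text{ under }D_T(a,b)\,dP\text{ is the same in both models.}
\end{equation}

(\emph{Apply Cameron--Martin}) Given $\cX$ and $Y|_{[0,T]}=y$, the process $S$ is the Gaussian process $S^o$ shifted by $\int(KI-v)e_y\,ds$. On $[0,T]$ its density with respect to the law of $S^o$ is
\[
\exp\Big(\int e_y\cdot\big(dS^o-dZ-\tfrac12\diag v\,ds\big)-\frac12\int e_y^\top(KI-v)e_y\,ds\Big).
\]
The terms containing $v$ cancel because $e_y^\top ve_y=e_y\cdot\diag v$. Multiplying by (\ref{AZ}) cancels the term containing $Z$. Hence, for measurable $H\ge0$,
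\begin{equation}\label{joint}
E\big[H(C,S|_{[0,T]},Y|_{[0,T]})\,\big|\,\cX\big]=\int E\big[D_T(i_0,i_n)\Psi_{0,T}^{(C,S^o)}(y)H(C,S^o|_{[0,T]},y)\,\big|\,\cX\big]dy .
\end{equation}
Taking expectations and using (\ref{same}) proves (c).
\end{proof}

\begin{proof}[Proof that (a) implies (c) under (J)]
(\emph{Write the joint density}) Suppose that on $[0,T]$ the observation path is $y$, the readings are $j_1,\dots,j_m$, and the successive signal states are $x_0,\dots,x_m$. A jump of $Y$ from $i$ to $j$ in hidden state $x$ has rate $\kappa_{i\to j}g_j(x)/g_i(x)$. A reading $j$ with a signal move from $x$ to $x'$, while $Y=i$, has rate $r(i,j)V_j(x,x')g_i(x')/g_i(x)$. The total rate of events is $K$. The factors involving $g$ telescope, so the joint density is
\begin{equation}\label{jointJ}
e^{-KT}\,\Psi^R_{0,T}(y)\,\frac{\nu(x_0,i_0)}{g_{i_0}(x_0)}\prod_{l=1}^mV_{j_l}(x_{l-1},x_l)\ g_{i_n}(x_m).
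\end{equation}
Let $I_c$ be the diagonal projection onto the signal states whose loop products equal $c$. Sum (\ref{jointJ}) over the signal states with prescribed loop products $c_0,\dots,c_m$. The density of $(Y,R)$ on $[0,T]$ is then $e^{-KT}\Psi^R_{0,T}(y)$ times
\begin{equation}\label{word}
\nu_{i_0}G_{\alpha_{i_0}}^{-1}I_{c_0}V_{j_1}I_{c_1}\cdots V_{j_m}I_{c_m}G_{\alpha_{i_n}}\one .
\end{equation}

(\emph{Express it through the law of $Y$}) A \emph{word from $a$ to $b$} is a product $L_{a_0}^{k_0}G_{a_0a_1}L_{a_1}^{k_1}\cdots L_{a_q}^{k_q}$ along a walk from $a_0=a$ to $a_q=b$, with integers $k_l\ge0$. Differentiate (\ref{mat}) in the holding times at zero. By (\ref{cyc}), $\nu_aW\one$ is the same in both models for every word $W$ starting at $a$.

The cycle processes of the two models take finitely many values, and loops based at $o$ separate these values. By polynomial interpolation, each of $I_c$ and $G_{\alpha_i\beta_i}^{-1}$ is given in both models by one and the same polynomial in the matrices $G_\ell$, with $\ell$ based at $o$. Thus $G_{\alpha_i}^{-1}=G_{\beta_i}G_{\alpha_i\beta_i}^{-1}$ is a linear combination of words from $i$ to $o$. It follows that $U_i$, $V_j$ and $I_c$ are linear combinations of words from $o$ to $o$. All coefficients are common to the two models. So (\ref{word}) is the same in both, which proves (c).
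\end{proof}

\begin{proof}[Proof of (\ref{new}) and the remaining implications]
By (\ref{joint}) or (\ref{jointJ}), the conditional density of $Y|_{[0,T]}$ given $\cX$, $Y_0$ and $R|_{[0,T]}$ is proportional to
\begin{equation}\label{cond}
1_{i_0=Y_0}\,\Psi^R_{0,T}(y)\,g_{i_n}(T).
\end{equation}
We show that the last factor is forgotten as $T\to\infty$. Let $\Phi_{s,t}(a,b)$ be the integral of $\Psi^R_{s,t}$ over the paths from $a$ to $b$. Then $\Phi_{s,t}\Phi_{t,t'}=\Phi_{s,t'}$.

For a path with $k$ jumps on $[n,n+1]$,
\[
c_n^{-k-1}\le\Psi^R_{n,n+1}(y)\le c_n^{k+1}.
\]
Here $c_n$ is a fixed increasing function of the oscillation of $S$ on this interval under (D), and of the number of readings in it under (J). The paths with $k$ jumps and a given starting point have measure at most $|O|^k/k!$, and the graph is strongly connected. So the entries of $\Phi_{n,n+1}$ are bounded above and away from zero in terms of $c_n$. The sequence $(c_n)$ is tight, so $\liminf c_n<\infty$ almost surely by Fatou's lemma.

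Birkhoff's theorem \cite{Bi} states that a strictly positive matrix contracts Hilbert's projective metric by the factor $\tanh(\Delta/4)$, where $\Delta<\infty$ is the projective diameter of the image of the positive cone. Consequently, for each $t$, the nested cones $\Phi_{t,T}\mathbb R_+^O$ shrink to a single strictly positive ray as $T\to\infty$. Choose $u(t)$ on this ray so that $u_o(0)=1$ and $u(s)=\Phi_{s,t}u(t)$. This defines $u$ from $R$ alone.

The direction of $\Phi_{t,T}g(T)$ converges to that of $u(t)$. By (\ref{cond}) and martingale convergence, the density of $Y|_{[0,t]}$ given $\cX$, $Y_0$ and $R$ is
\[
1_{i_0=Y_0}\,\Psi^R_{0,t}(y)\,u_{i_n}(t)/u_{i_0}(0).
\]
Since $\Psi^R$ is multiplicative, this law is Markov. Write $\Psi^R_{s,t}(i)$ for the weight of the constant path at $i$. From state $i$ at time $s$, the probability of no jump up to $t$ is $\Psi^R_{s,t}(i)u_i(t)/u_i(s)$. The density of a first jump at $t$ to $j$ is $\Psi^R_{s,t}(i)\kappa_{i\to j}(t)u_j(t)/u_i(s)$. The ratio of the two is (\ref{new}).

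In particular, the conditional law of $Y$ given $(Y_0,R)$ does not depend on the model, so (b) implies (c). Clearly (c) implies (a) and (b).
\end{proof}

The proof also shows what information is missing for diffusion-type signals.

\begin{corollary}\label{Cvol}
Suppose two equivalent models satisfy (C1, C2, D), and $v$ is the same measurable functional of the cycle process in both. Then $(\Gamma,Y)\eqd(\Gamma',Y')$. This applies in particular when $v=v'$ is nonrandom.
\end{corollary}

\begin{proof}
The factor containing $v$ in (\ref{lap}) can now be cancelled by the choice of $f$. Uniqueness of Laplace transforms gives (\ref{same}) with $Z$ in place of $S^o$. By (\ref{AZ}), $(C,Z,Y)\eqd(C',Z',Y')$.

It remains to see that, under (C1, C2), $\Gamma$ is a fixed functional of $(C,Z)$. Define $\Phi$ and $u$ as in the last proof, now from the weight $\kappa(y)\exp(\int e_y\cdot dZ)$. The constants $c_n$ are bounded in this case. Transition probabilities sum to one, so (\ref{AZ}) on $[t,T]$ shows that $\Phi_{t,T}g(T)$ is proportional to $g(t)$. Letting $T\to\infty$ gives $g(t)=u(t)/u_o(t)$. Now (\ref{gauge}) recovers $\Gamma$.
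\end{proof}

\section{Identification and Model Testing}

\subsection{Independent Starts}

In Examples \ref{Etwin} and \ref{Ediff}, $Y_0$ is in equilibrium with the signal. We now consider the following design.
\begin{itemize}
\item[(I)] $\Gamma$ is stationary, and $Y_0$ is independent of $\cX$ and gives every state positive probability.
\end{itemize}
In our third main result, the second model may have any dimension and may jump or diffuse.

\begin{theorem}\label{T3}
Suppose two models satisfy (C1, C2, I) and are equivalent. Suppose the first model satisfies one of the following:
\begin{itemize}
\item[(i)] $\Gamma_0=F(C)$ almost surely, for a measurable functional $F$ of the path $(C_t)_{t\ge0}$;
\item[(ii)] $E|\Gamma_t-\Gamma_0|^2=o(t)$ as $t\downarrow0$.
\end{itemize}
Then $(\Gamma,Y)\eqd(\Gamma',Y')$.
\end{theorem}

Condition (i) holds whenever the loop products separate the signal states. For a finite signal, this is true for all rates outside a proper algebraic set. Condition (i) also holds for constant rates. Hence, under (I), $Y$ is a time-homogeneous Markov chain only if $\Gamma$ is a nonrandom constant.

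\begin{proof}
The initial law $p$ is positive, nonrandom and common to both models, so it cancels from (\ref{cyc}).

(\emph{Case (i)}) Apply (\ref{cyc}) with $T=0$ and a single jump along $e$. This gives $E[\gamma_e'(0)\mid C']=F_e(C')$. So $\rho_e=\gamma'_e(0)/F_e(C')$ has mean one. Since $C'\eqd C$, the loop products of $F(C')$ are almost surely $C_0'$. Therefore $\prod_{e\in\ell}\rho_e=1$ for every loop $\ell$.

By the arithmetic-geometric mean inequality, the average of the $\rho_e$ along a nonempty loop is at least one. Its expectation is one, so equality holds and these $\rho_e$ all equal one. Every edge lies on a loop, and hence $\Gamma_0'=F(C')$ almost surely. By stationarity, $\Gamma_t=F(C_{t+\cdot})$ and $\Gamma'_t=F(C'_{t+\cdot})$ almost surely for each $t$. Theorem \ref{T1} now gives the result.

(\emph{Case (ii)}) Fix $i\ne o$ and $t>0$. Put
\[
\delta=\log\frac{g_i(t)}{g_i(0)},\qquad b_j=\exp\Big(-\int_0^t\gamma_{j\to}(s)ds\Big).
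\]
We apply (\ref{cyc}) to four paths on $[0,t]$. The first runs through $\alpha_i$ at time $0$ and through $\beta_i$ at time $t$, and we take $f=1/\gamma_{\alpha_i\beta_i}(t)$. The second runs through $\beta_i$ at time $0$ and through $\alpha_i$ at time $t$, and we take $f=1/\gamma_{\alpha_i\beta_i}(0)$. The other two are constant at $i$ and at $o$, with $f=1$. It follows that
\[
E[e^{-\delta}b_i],\qquad E[e^{\delta}b_o],\qquad E[b_i],\qquad E[b_o]
\]
are the same in both models. Hence so is
\[
E[(e^{-\delta}-1)b_i+(e^\delta-1)b_o]=E[2\cosh\delta-2]+O(tE|\delta|).
\]
The error is $o(t)$ in both models, by right continuity and bounded convergence. By (ii) and (C2),
\[
E[\delta'^2]\le E[2\cosh\delta'-2]=E[2\cosh\delta-2]+o(t)=o(t).
\]
By stationarity, the dyadic quadratic sums of $\log g_i$ and $\log g_i'$ tend to zero in $L^1$ on bounded intervals. Both processes are cadlag, so they are continuous. The integral term in (\ref{Z}) is Lipschitz. Thus both models satisfy (D) with $v=0$, and Corollary \ref{Cvol} applies.
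\end{proof}

\begin{example}
Some condition on the first model is needed. Let $O=\{\pm1\}$. For $a\in\{\pm\frac14,\pm\frac12\}$ and $t\in[0,1]$, put $h^a_t(i)=1+aie^{2(t-1)}$. This function is space-time harmonic for the chain with unit rates. So the chain with rates $h^a_t(-i)/h^a_t(i)$ has likelihood ratio $h^a_1(y_1)/h^a_0(y_0)$ on $[0,1]$ with respect to that chain. As functions of $a$, these ratios lie in the span of $1$ and $(1\pm ae^{-2})^{-1}$. Choose a nonzero function $\chi$ on the four values of $a$ that is orthogonal to this span, with $|\chi|\le1/2$.

Use these rates on successive unit blocks, with a uniform random phase and parameters $a_0,a_1,\dots$. In the first model the $a_n$ are independent and uniform. In the second they form the stationary chain with transition probabilities $\frac14(1+\chi(a)\chi(a'))$. Let $Y_0$ be uniform and independent of the rates.

Given the phase, average the likelihood up to the end of a block over the parameters, starting with the last one. The term containing $\chi$ vanishes on each full block, and $a_0$ is uniform in both models. So the models are equivalent and satisfy (I), but their rate processes have different laws.
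\end{example}

\subsection{Two Observation Chains}

For diffusion-type signals, a second chain removes all ambiguity. Neither stationarity nor knowledge of $v$ is needed.

\begin{proposition}\label{P2}
Suppose two models satisfy (C1, C2, D). In each, let $Y^1,Y^2$ be conditionally independent copies of $Y$ given $\cX$. If $(Y^1,Y^2)$ has the same law in both models, then $(\Gamma,Y)\eqd(\Gamma',Y')$.
\end{proposition}

\begin{proof}
The pair is a model on $O\times O$ whose cycle process contains $C$. By Theorem \ref{T1}, $E[A_T(y^1)A_T(y^2)f(C)]$ is the same in both models. Hence (\ref{multi}) holds with factors $e^{z_{k,j_k}+z_{k,l_k}}$ and with $d\mathbb M=f(C)D_T(a_1,b_1)D_T(a_2,b_2)\,dP$. We may therefore replace $\Pi_n$ by
\[
\prod_k\big(1-\theta_k\cdot\xi_k-\xi_k^\top\Theta_k\xi_k\big),
\]
where $\Theta$ is a dyadic step function with positive definite values, small enough that $\xi_k^\top\Theta_k\xi_k\le1/4$. The bound (\ref{dom}) still holds. In the limit,
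\[
\int\exp\Big(-\int_0^T\theta\cdot dZ-\int_0^T\operatorname{tr}(\widetilde\Theta v)\,ds\Big)d\mathbb M,\qquad\widetilde\Theta=\Theta+\tfrac12\theta\theta^\top+\tfrac12\Diag(\theta),
\]
is the same in both models. The values of $(\theta,\widetilde\Theta)$ fill an open set of vectors and symmetric matrices. So the bounded increments of $Z$ and $\int v\,ds$ have the same joint distribution under $\mathbb M$ and $\mathbb M'$. By (\ref{AZ}), $(C,Z,Y^1,Y^2)$ has the same law in both models. Finally, $\Gamma$ is a fixed functional of $(C,Z)$ by the proof of Corollary \ref{Cvol}.
\end{proof}

\subsection{Bayes Factors}

The Bayes factor of \cite{Ko} for the first model over the second is
\[
B_{1|2}(t)=\frac{E[A_t(y)]}{E[A'_t(y)]}\bigg|_{y=Y|_{[0,t]}} .
\]
Under (C1, C2), all transition probabilities over a unit of time, given $\Gamma$, are at least some constant $\delta>0$. If $\Gamma$ is stationary, extend it to all real times and start the chain at time $-n$. By Doeblin's argument, the conditional law of $Y_0$ converges as $n\to\infty$ to a limit $\overline p\ge\delta$. We call the stationary model with initial law $\overline p$ the \emph{equilibrium version}.

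\begin{theorem}\label{T4}
Suppose two models satisfy (C1, C2, I) and have ergodic rate processes. Let the data come from the first model.
\begin{itemize}
\item[(a)] If the equilibrium versions are equivalent, then $B_{1|2}(t)$ stays between two positive constants for all $t$. Otherwise $B_{1|2}(t)\to\infty$ almost surely.
\item[(b)] Suppose the first model satisfies (i) or (ii) of Theorem \ref{T3}, and $\Gamma,\Gamma'$ have different laws. Then, for all large $T$, the Bayes factor of $n$ independent trajectories on $[0,T]$ almost surely grows exponentially in $n$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Both $p$ and $\overline p$ are bounded below by positive constants. By (\ref{A}), the density of $Y|_{[0,t]}$ in each model is within a constant factor of its equilibrium density, uniformly in $t$. This proves the first claim.

In equilibrium, $Y$ is ergodic. To see this, let $H$ be a bounded functional of a finite window. Given $\Gamma$, the covariances of $H(Y_{s+\cdot})$ decay exponentially by Doeblin's argument. The time averages of the conditional means converge to a constant because $\Gamma$ is ergodic. So the time averages of $H(Y_{s+\cdot})$ converge to that constant in $L^2$.

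Distinct ergodic laws are mutually singular. If the equilibrium versions are not equivalent, it follows that the laws of $Y$ and $Y'$ are mutually singular. The martingale $1/B_{1|2}(t)$ converges almost surely to the density of the absolutely continuous part of the second law, which is zero.

(b) By Theorem \ref{T3}, the observation laws on $[0,T]$ differ for all large $T$. So $E\log B_{1|2}(T)>0$. This expectation is finite, since $|\log B_{1|2}(T)|$ is bounded by an affine function of the number of jumps. The strong law of large numbers completes the proof.
\end{proof}

\section{Conclusions and Highlights}

\subsection{Continuous-time Markov Observation Models}
From one long trajectory, the Bayes factor rejects every ergodic competitor whose cycle process has the wrong law. For diffusion-type or finite signals, Theorem \ref{T2} describes exactly which competitors in the same class it cannot reject. These may have a different dimension or switching speed, or no hidden state at all. Repeated independent starts, or a second observation chain, restore identifiability under the conditions of Section 4.

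\subsection{Continuous-time Hidden Markov Models}
With at least three symbols and positive bounded rates, the rate process is identifiable among CTHMMs with arbitrary signals, even when repeated symbols are not seen. With two symbols this fails, because every two-state CMOM then has the CTHMM form.

\subsection{Mathematics}
The proofs evaluate the likelihood on paths with instantaneous jumps, which have probability zero. Loops give the moments of the cycle process. Rapid switching gives the remaining information, and the signs in $\Pi_n$ allow passage to the limit without exponential moment bounds on the quadratic sums.

We have not classified the equivalences between a finite signal and a diffusion, although Theorems \ref{T1}, \ref{T3} and \ref{T4} apply to such pairs. Unbounded or vanishing rates, and rates of estimation, also remain open.

\begin{thebibliography}{99}
\bibitem{Bi} Birkhoff, G. (1957). Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.} 85, 219--227.
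\bibitem{BK} Blackwell, D. and Koopmans, L. (1957). On the identifiability problem for functions of finite Markov chains. \emph{Ann. Math. Statist.} 28, 1011--1015.
\bibitem{CL} Conforti, G. and L\'eonard, C. (2017). Reciprocal classes of random walks on graphs. \emph{Stochastic Process. Appl.} 127. arXiv:1505.01323.
\bibitem{DF} Diaconis, P. and Freedman, D. (1980). De Finetti's theorem for Markov chains. \emph{Ann. Probab.} 8, 115--130.
\bibitem{EM} Ephraim, Y. and Mark, B. L. (2012). Bivariate Markov processes and their estimation. \emph{Found. Trends Signal Process.} 6, 1--95.
\bibitem{GLL} Gassiat, \'E., Le Corff, S. and Leh\'ericy, L. (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. \emph{J. Mach. Learn. Res.} 21. arXiv:1902.01070.
\bibitem{HJ} Higgins, A. and Jochmans, K. (2025). Learning Markov processes with latent variables. \emph{Econometric Theory}, published online.
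\bibitem{HS} Hu, Y. and Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. \emph{J. Econometrics} 171, 32--44.
\bibitem{IAK} Ito, H., Amari, S. and Kobayashi, K. (1992). Identifiability of hidden Markov information sources and their minimum degrees of freedom. \emph{IEEE Trans. Inform. Theory} 38, 324--333.
\bibitem{Ka} Kallenberg, O. (2002). \emph{Foundations of Modern Probability}, 2nd ed. Springer.
\bibitem{Ko} Kouritzin, M. A. (2023). Sampling and filtering with Markov chains. arXiv:2308.06192.
\bibitem{La} Larget, B. (1998). A canonical representation for aggregated Markov processes. \emph{J. Appl. Probab.} 35, 313--324.
\bibitem{RP} Rogers, L. C. G. and Pitman, J. W. (1981). Markov functions. \emph{Ann. Probab.} 9, 573--582.
\bibitem{Ry} Ryd\'en, T. (1996). On identifiability and order of continuous-time aggregated Markov chains, Markov-modulated Poisson processes, and phase-type distributions. \emph{J. Appl. Probab.} 33, 640--653.
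\bibitem{St} Stratonovich, R. L. (1960). Conditional Markov processes. \emph{Theory Probab. Appl.} 5, 156--178.
\end{thebibliography}

\end{document}
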